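\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Dl}{D^{\mathrm{line}}}
\newcommand{\Dt}{D^{\mathrm{tree}}}
\DeclareMathOperator{\vol}{vol}

\title{Kantorovich distance on a mixture model: lifting to a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a line, the Kantorovich distance is a weighted $\ell_1$-distance between cumulative functions. We ask how well a statistical model on a finite metric space can be reduced to this case by a Markov kernel that splits each sample point into copies and places them on a line, or on a tree, so that the map back to the sample space is non-expansive. We prove that, for a model of affine dimension $k$, one such kernel to a line preserves all the distances of the model within a factor arbitrarily close to $(k+1)/2$, whatever the metric space. The line comes from a random billiard in the polytope of Kantorovich potentials; we do not bound the number of copies. A model on the Hamming cube needs a factor at least $k/2$ for lines and $(k+2)/4$ for trees, spanning trees included. For $k=2$ the optimal constant is $4/3$ in both cases. Finally, the members of a $k$-dimensional model on a compact metric space admit a joint coupling which is optimal for every pair within the factor $(k+1)/2$.
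\end{abstract}

\section{Introduction}

In Information Geometry, two models are regarded as equivalent when a congruent Markov embedding carries one to the other. Such an embedding splits each sample point into copies, in proportions that are the same for all members of the model, so that the original observation is a sufficient statistic. See \citet{chentsov} and \citet{ay}. The Fisher metric is unaffected by this operation. The Kantorovich distance (K-distance, or 1-Wasserstein distance) is affected, because one has to decide how far apart the copies are. This freedom suggests looking for an equivalent model on a sample space where the K-distance is simple.

The simplest such space is a line, where the closed form goes back to \citet{salvemini}. Trees have a similar formula, see \citet{evans} and \citet{mendivil}. \citet{mp} relate a general weighted graph to trees in two ways. Its K-distance is the minimum of the K-distances of its spanning trees, and its Arens-Eells norm is a quotient norm under any exactly non-expansive surjection from a tree. The first result is pursued in \citet{bigot}, \citet{skandalis} and \citet{chung}. In all these statements the tree, or the preimage on the tree, depends on the two probability functions being compared. Our question is whether one tree and one Markov kernel can serve a whole model.

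Let $(X,d)$ be a metric space with $n$ points, and let $M_0(X)$ be the space of real functions on $X$ with zero sum. We write $\norm{\cdot}$ for the Arens-Eells norm on $M_0(X)$, so that the K-distance is $d(\mu,\nu)=\norm{\mu-\nu}$. A \emph{model} is a set $\mathcal M$ of probability functions. Its \emph{tangent space} $V\subseteq M_0(X)$ is spanned by the differences of its members, and its \emph{dimension} is $k=\dim V$. For instance, the mixtures of $k+1$ given probability functions form a model of dimension at most $k$.

\begin{definition}
A \emph{lift} of $X$ consists of a finite weighted tree $T$, a non-expansive map $q\colon T\to X$ defined on the vertices, and a function $a\colon T\to[0,1]$ whose sum over each fibre $q^{-1}(x)$, $x\in X$, is $1$. Its Markov kernel $R$ acts by
\[
R\xi(t)=a(t)\,\xi(q(t))\ .
\]
The lift is \emph{linear} if $T$ is a path. For a subspace $V\neq0$ of $M_0(X)$, set
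\[
\Dt(V)=\inf\ \max_{0\neq\xi\in V}\frac{\norm{R\xi}_T}{\norm\xi}\ ,
\]
where $\norm\cdot_T$ is the Arens-Eells norm of $T$ and the infimum is over all lifts. The infimum over linear lifts is denoted by $\Dl(V)$.
\end{definition}

Since $q_\#R\xi=\xi$, we always have $\norm\xi\le\norm{R\xi}_T$. Thus the ratio in the definition bounds the distortion of the K-distance on $\mathcal M$, and equals it when $\mathcal M$ is convex. A spanning tree of a graph defining $d$ is a lift in which no point is split.

\subsection{Content of the paper}

Let $\Dl_k$ and $\Dt_k$ be the suprema of these constants over all finite metric spaces and all subspaces of dimension $k\ge1$. We prove that
\begin{equation}\label{eq:main}
\frac k2\le \Dl_k\le\frac{k+1}2\ ,\qquad
\frac{k+2}4\le\Dt_k\le\Dl_k\ ,\qquad
\Dl_2=\Dt_2=\frac43\ .
\end{equation}
In particular, the loss is bounded in terms of the dimension of the model alone, and in the worst case branching saves at most a factor $2$.

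Section~\ref{sec:tours} describes linear lifts as tours of a vehicle carrying a vector load. In Section~\ref{sec:billiard} the load follows a billiard whose reflections are governed by optimal transport plans, and this gives the bound $(k+1)/2$. Section~\ref{sec:plane} treats $k=2$ by a different construction. It also shows that any two K-distances can be realized together on a line with arbitrarily small loss. The lower bounds are in Section~\ref{sec:lower}.

The best general bound we know of in the literature comes from random trees \citep{frt,charikar}; see also \citet{mathey}. It translates into $\Dt(V)=O(\log n)$. For the whole space $M_0(X)$ this order cannot be improved \citep{khot}. Corollary~\ref{cor:n} shows that the worst case for trees is of order $\min\{k,\log n\}$.

Section~\ref{sec:hidden} concerns joint couplings of all the members of a model that are nearly optimal for every pair, a problem considered by \citet{kleinberg} and \citet{charikar}. \citet{li} obtain the ratio $55.7(1+\log n)$ on $n$ points, and $23.1\log m$ for a family of $m$ measures. They also show that no finite ratio exists for the family of all probability measures on the plane. Our ratio $(k+1)/2$ holds for infinite families of dimension $k$, on any compact metric space.

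The construction was suggested by dualizing an argument from the theory of Lipschitz selections. \citet[\S5]{fs} map trees into a metric space, obtain from them a Lipschitz family of convex sets, and select a point in each set by the Steiner-type point of \citet{shvartsman}. The Steiner point built on the cone measure of the dual ball, as in \citet{sellke}, is the counterpart of our invariant measure. The way we verify invariance is standard for stochastic billiards \citep{comets}. None of these results is needed in our proofs, and we have not found \eqref{eq:main} in the literature.

\subsection{Norms and trees}

We recall from \citet{mp} the two expressions of the norm,
\[
\norm\xi=\min_\gamma\sum_{x,y}\gamma(x,y)d(x,y)=\max_{u\in\operatorname{Lip}_1(d)}\sum_x u(x)\xi(x)\ ,
\]
where $\gamma\ge0$ has first margin $\xi^+$ and second margin $\xi^-$. A minimizer is called an \emph{optimal plan} for $\xi$. On a tree with weights $w_e$,
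\begin{equation}\label{eq:tree}
\norm\eta_T=\sum_e w_e\,|\eta(S_e)|\ ,
\end{equation}
where $S_e$ is either side of the edge $e$.

From now on $V$ is fixed. The dual norm on $V^*$ is written $\norm\cdot_*$. Its unit ball $B$ consists of the restrictions to $V$ of the 1-Lipschitz potentials, and is a symmetric polytope. Each $x\in X$ defines a functional $e_x\in V^*$ by $e_x(\xi)=\xi(x)$. These functionals span $V^*$, and $\sum_xe_x=0$.

\section{Tours}\label{sec:tours}

A \emph{run} $r$ consists of an initial load $v_0\in V^*$ and of \emph{stops} $(x_1,a_1),\dots,(x_l,a_l)$, with positions $x_j\in X$ and amounts $a_j\ge0$. The load after the $j$-th stop is $v_j=v_{j-1}+a_je_{x_j}$. The \emph{usage}, \emph{cost} and \emph{defect} of the run are
\[
U_r(x)=\sum_{j:\,x_j=x}a_j\ ,\qquad
C_r(\xi)=\sum_{j=1}^{l-1}d(x_j,x_{j+1})\,|v_j(\xi)|\ ,\qquad
\delta_r=\norm{v_0}_*+\norm{v_l}_*\ .
\]
Scaling a run means multiplying $v_0$ and all the amounts by a positive number. This multiplies the three quantities by the same number.

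A \emph{tour} is a run with $v_0=0$ and $U_r\equiv1$; its final load is then zero as well. A tour defines a linear lift. Merge consecutive stops at the same position, take the stops as vertices, and put $q(j)=x_j$, $a(j)=a_j$ and $w(j,j+1)=d(x_j,x_{j+1})$. By \eqref{eq:tree}, $\norm{R\xi}_T=C_r(\xi)$ on $V$.

We call a seminorm $N$ on $V$ \emph{attainable} if it is a limit of costs of tours, uniformly on the unit ball. In that case $\Dl(V)\le\max_{\norm\xi=1}N(\xi)$.

\begin{lemma}\label{lem:close}
Let $N$ be a seminorm on $V$, and let $\mathcal R_m$ be finite families of runs. Suppose that, as $m\to\infty$,
\[
\sum_{r\in\mathcal R_m}\delta_r\to0\ ,\qquad
\sum_{r\in\mathcal R_m}U_r(x)\to1\ ,\qquad
\sum_{r\in\mathcal R_m}C_r(\xi)\to N(\xi)
\]
for every $x$ with $e_x\ne0$ and every $\xi$ in a dense subset of $V$. Then $N$ is attainable.
\end{lemma}

\begin{proof}
If $e_x=0$, set to zero the amounts of all stops at $x$, and add the run with $v_0=0$ and the single stop $(x,1)$. Hence we may assume that the usage tends to $1$ everywhere.

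Every $v\in V^*$ can be written as $\sum_xb_xe_x$ with $0\le b_x\le c\norm v_*$, where $c$ depends only on $X$ and $V$. Indeed, take a linear right inverse of $b\mapsto\sum_x b_xe_x$ and add a suitable constant to all the coefficients. Therefore each run $r$ can be preceded by $n$ stops leading from the load $0$ to its initial load, and followed by $n$ stops leading from its final load to $0$. All the new moves carry loads of norm $O(\delta_r)$. So the usage changes by $O(\delta_r)$, and the cost by $O(\delta_r)\norm\xi$.

Concatenate the runs so completed. The moves between them carry no load. We obtain one run, starting and ending with load $0$, whose usage $U_m$ tends to $1$. Scale it by $1/\max U_m$, and append one stop at each point to bring the usage to $1$. The appended amounts tend to zero, and so does the added cost.

The costs of these tours are seminorms converging to $N$ on a dense set. That set contains a basis, so the seminorms are equi-Lipschitz and converge uniformly on the unit ball.
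\end{proof}

Applying the lemma to two tours scaled by $\theta$ and $1-\theta$, we see that the attainable seminorms form a convex set.

\section{A billiard of potentials}\label{sec:billiard}

Let $K\subset V^*$ be a convex polytope with $0$ in its interior. Each facet $F$ of $K$ lies in a hyperplane $\{v: v(\xi_F)=1\}$, where $\xi_F\in V$. Thus the normal to a facet is itself a transport problem. Fix an optimal plan $\gamma_F$ for it. For $v$ in the relative interior of $F$, write $\xi_v=\xi_F$ and $\gamma_v=\gamma_F$. Let $\kappa$ be the cone measure on $\partial K$, that is, the law of the radial projection of a uniform point of $K$.

\begin{lemma}\label{lem:chord}
Let $0\neq e\in V^*$. For $\kappa$-almost every $v$ with $e(\xi_v)<0$, the ray from $v$ in the direction $e$ leaves $K$ at a point $v'=v+\ell(v)e$ with $e(\xi_{v'})>0$. The map $v\mapsto v'$ carries the measure $k\,e(\xi_v)^-\kappa(dv)$ to the measure $k\,e(\xi_v)^+\kappa(dv)$, and
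\[
k\int\ell(v)\,e(\xi_v)^-\,\kappa(dv)=1\ .
\]
\end{lemma}

\begin{proof}
Identify $V$ and $V^*$ by a Euclidean structure, and let $dS$ be surface measure. The facet $F$ has distance $h_F=1/|\xi_F|$ from the origin and outer unit normal $\mathbf n_F=h_F\xi_F$. On it, $d\kappa=h_F\,dS/(k\vol K)$. Hence
\[
k\,|e(\xi_F)|\,d\kappa=\frac{|\langle e,\mathbf n_F\rangle|\,dS}{\vol K}\ .
\]
It follows that the orthogonal projection onto $e^\perp$ sends each of the two measures to $|e|/\vol K$ times Lebesgue measure on the projection of $K$. Over almost every point of that projection lie exactly two boundary points, $v$ and $v'$, both in relative interiors of facets not parallel to $e$. The chord between them has length $\ell(v)|e|$, and the integral of these lengths is $\vol K$.
\end{proof}

\begin{proposition}\label{prop:billiard}
The seminorm
\[
N_K(\xi)=k\int_{\partial K}|v(\xi)|\,\norm{\xi_v}\,\kappa(dv)
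\]
is attainable.
\end{proposition}

\begin{proof}
Define two finite measures on $X\times\partial K$ by
\[
\sigma^\pm(\{x\}\times dv)=k\,\xi_v(x)^\pm\,\kappa(dv)\ .
\]
They have the same total mass $Z>0$, because each $\xi_v$ has zero sum. From a state $(x,v)$ with $\xi_v(x)<0$ we make a step in two parts.
\begin{enumerate}
\item[i)] \emph{Flight.} The vehicle stays at $x$ and loads until it meets the boundary again, at $v'=v+\ell(v)e_x$.
\item[ii)] \emph{Reflection.} It carries the load $v'$ to a point $y$, chosen with probability $\gamma_{v'}(x,y)/\xi_{v'}(x)$. The new state is $(y,v')$.
\end{enumerate}
By Lemma~\ref{lem:chord} with $e=e_x$, the flight carries $\sigma^-$ to $\sigma^+$. Since $\gamma_{v'}$ has margins $\xi_{v'}^+$ and $\xi_{v'}^-$, the reflection carries $\sigma^+$ to $\sigma^-$. We have therefore a Markov chain with stationary law $\sigma^-/Z$.

Start from this law and record $m$ flights as the stops of a random run. By Lemma~\ref{lem:chord}, each flight contributes $1/Z$ to the expected usage of every $x$ with $e_x\ne0$. In each of the $m-1$ intervening reflections, the triple $(v',x,y)$ has law $Z^{-1}k\,\kappa(dv')\gamma_{v'}(x,y)$. The expected cost of one reflection is then
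\[
\frac kZ\int|v(\xi)|\sum_{x,y}\gamma_v(x,y)d(x,y)\,\kappa(dv)=\frac{N_K(\xi)}Z\ .
\]
The initial and final loads lie in $K$. So, after scaling by $Z/m$, the run has expected usage $1$ at those points, expected cost $(1-1/m)N_K$, and defect $O(1/m)$.

Take $s$ independent copies of it, each scaled by $1/s$. For fixed $m$, usage and cost are bounded random variables. By the law of large numbers, for large $s$ there is an outcome in which the total usage, and the total cost at the first $m$ terms of a fixed dense sequence in $V$, are within $1/m$ of their expectations. These families satisfy Lemma~\ref{lem:close}.
\end{proof}

The natural table for the billiard is the polytope $B$ of potentials.

\begin{theorem}\label{th:upper}
For every finite metric space and every subspace $V\subseteq M_0(X)$ of dimension $k\geq1$, the seminorm
\[
N_B(\xi)=\frac{k+1}{\vol B}\int_B|v(\xi)|\,dv
\]
is attainable. Consequently $\Dl(V)\le(k+1)/2$.
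\end{theorem}

\begin{proof}
For $K=B$, the normals $\xi_F$ are the vertices of the unit ball of $V$, so $\norm{\xi_v}=1$. If $v$ is uniform in $B$, then $\norm v_*$ has mean $k/(k+1)$ and is independent of $v/\norm v_*$. Hence Proposition~\ref{prop:billiard} gives the stated formula.

Let $\norm\xi=1$. The random variable $v(\xi)$ takes values in $[-1,1]$. As $B$ is convex and symmetric, Brunn's concavity theorem shows that its density is even and non-increasing on $[0,1]$. Thus $\mathbb E|v(\xi)|\le1/2$.
\end{proof}

\begin{remark}
Other tables can be better for particular models. Suppose that $|\xi|\le\norm\xi\le c|\xi|$ on $V$ for a Euclidean norm $|\cdot|$, and let $K$ tend to the Euclidean unit ball. Then $|\xi_F|\to1$ uniformly, and Proposition~\ref{prop:billiard} gives $\Dl(V)\le c\,k\,\mathbb E|\theta_1|\le c\sqrt k$, where $\theta$ is uniform on the unit sphere.
\end{remark}

\section{Two-dimensional models}\label{sec:plane}

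In this section $\dim V=2$. Theorem~\ref{th:upper} gives the bound $3/2$. To do better, we keep the load on finitely many rays and let its size vary freely.

\begin{definition}
A finite family $(\xi_i,v_i)_{i\in I}$ in $V\times V^*$ is a \emph{resolution} if $\xi=\sum_iv_i(\xi)\xi_i$ for every $\xi\in V$. Equivalently, $e_x=\sum_i\xi_i(x)v_i$ for every $x$. It is \emph{coherent} if, for every $x$ with $e_x\ne0$, there is $\zeta\in V$ such that
\[
\zeta(x)>0\qquad\text{and}\qquad \xi_i(x)\,v_i(\zeta)\ge0\quad\text{for all } i\ .
\]
\end{definition}

\begin{proposition}\label{prop:coherent}
For a coherent resolution of a two-dimensional $V$, the seminorm $N(\xi)=\sum_i\norm{\xi_i}\,|v_i(\xi)|$ is attainable.
\end{proposition}

\begin{proof}
Replace each pair by the two pairs $(\xi_i,v_i/2)$ and $(-\xi_i,-v_i/2)$. This changes neither the hypothesis nor $N$. We may therefore assume that $I$ has an involution $i\mapsto-i$ which reverses the signs of both members.

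\emph{Elementary operations.}
We build a directed graph whose nodes are the pairs $z=(x,i)$ with $\xi_i(x)\ne0$. Put $W(z)=|\xi_i(x)|$, and give the node the sign of $\xi_i(x)$. An arc $\alpha$ from $(x,i)$ to $(y,j)$ will have two positive numbers $p_\alpha,p'_\alpha$. It represents an operation that turns the load $p_\alpha v_i$ at $x$ into the load $p'_\alpha v_j$ at $y$. We shall arrange that
\begin{equation}\label{eq:balance}
\sum_{\alpha\text{ leaves }z}p_\alpha=W(z)=\sum_{\alpha\text{ enters }z}p'_\alpha\qquad\text{for every node } z\ .
\end{equation}

The arcs from positive to negative nodes are \emph{moves}. Take an optimal plan $\gamma_i$ for $\xi_i$. Whenever $\gamma_i(x,y)>0$, join $(x,i)$ to $(y,i)$, with $p=p'=\gamma_i(x,y)$. This gives the first equality in \eqref{eq:balance} at positive nodes, and the second at negative nodes. The total cost of the moves is $N$.

The arcs from negative to positive nodes are \emph{stops}. Fix $x$ with $e_x\ne0$. Choose $0\ne\eta\in V$ with $\eta(x)=0$, and put $h_i=v_i(\eta)$. If $h_i=0$ and $\xi_i(x)<0$, join $(x,i)$ to $(x,-i)$, with $p=p'=|\xi_i(x)|$.

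For the other indices, observe that $\sum_i\xi_i(x)h_i=\eta(x)=0$, and that $i$ and $-i$ contribute equal terms. So the sum vanishes separately over each of the classes $\{h_i>0\}$ and $\{h_i<0\}$. Within one class, let
\[
H=\sum_i\xi_i(x)^-|h_i|=\sum_j\xi_j(x)^+|h_j|\ .
\]
For $i,j$ in this class with $\xi_i(x)<0<\xi_j(x)$, join $(x,i)$ to $(x,j)$, with
\[
p=\frac{|\xi_i(x)\xi_j(x)h_j|}H\ ,\qquad p'=\frac{|\xi_i(x)\xi_j(x)h_i|}H\ .
\]
The remaining equalities in \eqref{eq:balance} follow.

For each stop arc $\alpha$ at $x$, the functional $p'v_j-pv_i$ vanishes at $\eta$. Since $\dim V=2$, it equals $a_\alpha e_x$ for some number $a_\alpha$. Evaluating at the vector $\zeta$ given by coherence shows that $a_\alpha\ge0$. Summing over the stop arcs at $x$ gives $\sum_\alpha a_\alpha e_x=\sum_i\xi_i(x)v_i=e_x$. Thus their total usage is $1$.

\emph{Assembling the operations.}
Consider a directed walk $\omega$ with arcs $\alpha_1,\dots,\alpha_m$ and nodes $z_0,\dots,z_m$. For $1\le j\le m$, put
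\[
t_j(\omega)=\prod_{l<j}\frac{p'_{\alpha_l}}{W(z_l)}\ \prod_{l>j}\frac{p_{\alpha_l}}{W(z_{l-1})}\ .
\]
Then $t_jp'_{\alpha_j}=t_{j+1}p_{\alpha_{j+1}}$. Hence, if the $j$-th operation is scaled by $t_j$, it ends with the load with which the next one begins. In this way $\omega$ defines a run, with stops of amount zero added at the ends when necessary.

By \eqref{eq:balance}, the factors in $t_j$ are backward and forward transition probabilities. Therefore
\[
\sum_{\omega:\ \alpha_j=\alpha}t_j(\omega)=1\qquad\text{for every arc $\alpha$ and every } j\ .
\]
The family of all walks with $m$ arcs thus has total cost $mN$, and total usage $m$ at each $x$ with $e_x\neq0$. The same identity, for $j=1$ and $j=m$, bounds its total defect independently of $m$. Scale by $1/m$ and apply Lemma~\ref{lem:close}.
\end{proof}

\begin{corollary}\label{cor:two}
For any $\xi_1,\xi_2\in M_0(X)$ and $\varepsilon>0$, there is a linear lift with $\norm{R\xi_i}_T\le(1+\varepsilon)\norm{\xi_i}$ for $i=1,2$.
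\end{corollary}

\begin{proof}
If the vectors are dependent, use Theorem~\ref{th:upper} with $k=1$. Otherwise take the dual basis $v_1,v_2$ of their span. This resolution is coherent, with $\zeta=\xi_1(x)\xi_1+\xi_2(x)\xi_2$, and $N(\xi_i)=\norm{\xi_i}$.
\end{proof}

We now use Gr\"unbaum's conjecture, proved by \citet{chalmers}; a short proof is in \citet{deregowska}. It states that every real two-dimensional subspace of $\ell_\infty^s$ is the range of a projection of norm at most $4/3$.

\begin{theorem}\label{th:plane}
If $\dim V=2$, then $\Dl(V)\le4/3$.
\end{theorem}

\begin{proof}
Let $\xi_1,\dots,\xi_s$ be the vertices of the unit ball of $V$. The map $v\mapsto(v(\xi_i))_i$ embeds $V^*$ isometrically in $\ell_\infty^s$. Write a projection of norm at most $4/3$ onto this copy of $V^*$ as $z\mapsto\sum_iz_i\bar v_i$. Then $(\xi_i,\bar v_i)$ is a resolution, and $\sum_i|\bar v_i(\xi)|\le\frac43\norm\xi$ for all $\xi\in V$. We have to replace it by coherent resolutions.

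A seminorm attains its maximum over the unit ball at a vertex, and the attainable seminorms form a convex set. By the minimax theorem, it is enough to show that
\begin{equation}\label{eq:minimax}
\inf_{N\text{ attainable}}\ \sum_l\beta_lN(\xi_l)\le\frac43
\end{equation}
for each probability vector $\beta$. Fix a Euclidean norm $|\cdot|$ on $V^*$ and $\varepsilon>0$, and consider the strictly convex norm
\[
\phi(v)=\sum_l\beta_l|v(\xi_l)|+\varepsilon|v|\ .
\]
Choose $v_1,\dots,v_s$ minimizing $\sum_i\phi(v_i)$ under the condition that $(\xi_i,v_i)$ be a resolution. Comparison with the $\bar v_i$ shows that the minimum is at most $4/3+O(\varepsilon)$. We claim that this resolution is coherent.

The constraint is affine, so it has a Lagrange multiplier. This is a linear map $A\colon V\to V$ such that $A\xi_i$ is a subgradient of $\phi$ at $v_i$ for every $i$. The $v_i$ span $V^*$, so two of them are independent. A strictly convex norm has independent subgradients at independent points. Hence $A$ is invertible.

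Fix $x$ with $e_x\ne0$, and put $w=e_x\circ A^{-1}$, so that $w(A\xi_i)=\xi_i(x)$. Let $v_*$ minimize $\phi$ on some line that is parallel to $w$ and misses the origin. By homogeneity and strict convexity, $cv_*$ is the unique minimizer of $\phi$ on the line $cv_*+\mathbb Rw$, for every real $c$. Define $\zeta\in V$ by $v_*(\zeta)=0$ and $w(\zeta)=1$. Then $v_i=c_iv_*+v_i(\zeta)w$ for some $c_i$, and the subgradient inequality gives
\[
v_i(\zeta)\,\xi_i(x)=(v_i-c_iv_*)(A\xi_i)\ge\phi(v_i)-\phi(c_iv_*)\ge0\ .
\]
The last inequality is strict when $v_i(\zeta)\ne0$, which happens for some $i$. Summing over $i$ gives $\zeta(x)>0$, and the claim follows.

By Proposition~\ref{prop:coherent}, $N(\xi)=\sum_i|v_i(\xi)|$ is attainable. Moreover $\sum_l\beta_lN(\xi_l)\le\sum_i\phi(v_i)\le4/3+O(\varepsilon)$. This proves \eqref{eq:minimax}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A model on the cube}

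Let $X=\{-1,1\}^k$ with the Hamming distance, and consider the mixture model
\[
\mu_\theta(x)=2^{-k}\Big(1+\sum_i\theta_ix_i\Big)\ ,\qquad\sum_i|\theta_i|\le1\ .
\]
Its tangent space $V$ has the basis $\xi_i(x)=2^{-k}x_i$. Flipping the $i$-th coordinate is a plan of cost $1/2$ for $\xi_i$. Together with the potential $\frac12\sum_i\operatorname{sgn}(\theta_i)x_i$, this shows that $\norm{\sum_i\theta_i\xi_i}=\frac12\sum_i|\theta_i|$. Thus, on this model, the K-distance coincides with the cut norm of \citet{mp} given by the coordinate cuts. The obstruction below is therefore not one of $\ell_1$-embeddability.

\begin{theorem}\label{th:cube}
Every lift of the cube satisfies
\[
\sum_i\norm{R\xi_i}_T\ge\frac12\Big\lfloor\frac{(k+1)^2}4\Big\rfloor\ ,
\]
and every linear lift satisfies $\sum_i\norm{R\xi_i}_T\ge\frac12\lceil k^2/2\rceil$. Consequently $\Dt(V)\ge(k+2)/4$ and $\Dl(V)\ge k/2$.
\end{theorem}

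\begin{proof}
Suppose that the ends of an edge have images at distance $r\ge2$. Divide the edge into $r$ equal parts, map the new vertices to a shortest path of the cube, and give them $a=0$. By \eqref{eq:tree}, the norms $\norm{R\xi}_T$ do not change. We may therefore assume that every edge is either \emph{neutral}, when its ends have the same image, or has a \emph{colour} $i$, when their images differ in coordinate $i$ only. Coloured edges have weight at least $1$. All colours occur, because $q$ is onto.

Write $q=(q_1,\dots,q_k)$. We shall find functions $u_1,\dots,u_k$ on $T$ that are constant across neutral edges, change by at most $1$ across coloured edges, and satisfy $\sum_iq_i(t)u_i(t)\ge c$ at every vertex. They are 1-Lipschitz, and $\sum_ta(t)=2^k$. So duality gives
\[
\sum_i\norm{R\xi_i}_T\ge2^{-k}\sum_ta(t)\sum_iq_i(t)u_i(t)\ge c\ .
\]

\emph{Paths.} Measure lengths by giving coloured edges length $1$ and neutral edges length $0$. Let $\rho_i(t)$ be the distance from $t$ to the nearest midpoint of an edge of colour $i$, and put $u_i=q_i\rho_i$. Across an edge of colour $i$, this function passes between $1/2$ and $-1/2$. Across any other edge $q_i$ is constant, and $\rho_i$ changes by at most the length of the edge. On a path, at most two coloured midpoints lie at each of the distances $\frac12,\frac32,\dots$ from $t$. Hence we may take
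\[
c=\sum_{l=1}^k\Big(\Big\lceil\frac l2\Big\rceil-\frac12\Big)=\frac12\Big\lceil\frac{k^2}2\Big\rceil\ .
\]

\emph{Trees.} Choose a root, and let $L=\lfloor(k+1)/2\rfloor$. At the root put $u_i=q_iL/2$. Let $t$ be a vertex with parent $t^+$. If the edge between them is neutral, put $u_i(t)=u_i(t^+)$. Otherwise, let $u_i(t)$ be the point of $[-L/2,L/2]$ nearest to $u_i(t^+)+q_i(t)$.

Number the coloured edges $1,2,\dots$ along the path from $t$ to the root. Let $g_i$ be the number of the first edge of colour $i$, with $g_i=\infty$ if there is none. If $g_i$ is finite, the last $g_i$ updates of $u_i$ were all in the direction $q_i(t)$. If it is infinite, $u_i$ still has its initial value. In both cases,
\[
q_i(t)u_i(t)\ge\min\Big\{\frac L2,\ g_i-\frac L2\Big\}=\frac L2-(L-g_i)^+\ .
\]
The finite $g_i$ are distinct positive integers. So we may take
\[
c=\frac{kL}2-\frac{L(L-1)}2=\frac{L(k+1-L)}2=\frac12\Big\lfloor\frac{(k+1)^2}4\Big\rfloor\ .
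\]

The last assertion follows from $\sum_i\norm{\xi_i}=k/2$ and $\lfloor(k+1)^2/4\rfloor\ge k(k+2)/4$.
\end{proof}

In particular, although each of these $k$ transport problems is solved exactly on some spanning tree of the cube, a common spanning tree multiplies their total cost by at least $(k+2)/4$. The case $k=3$ shows that Corollary~\ref{cor:two} fails for three distances.

\begin{corollary}\label{cor:n}
For $k\ge1$ and $n\ge2$, the supremum of $\Dt(V)$ over metric spaces with at most $n$ points and subspaces of dimension at most $k$ lies between two absolute positive multiples of $\min\{k,\log n\}$.
\end{corollary}

\begin{proof}
For the lower bound, use the cube of dimension $\min\{k,\lfloor\log_2n\rfloor\}$. For the upper bound, Theorem~\ref{th:upper} gives $(k+1)/2$.

By \citet{frt} and \citet{gupta}, there are weighted trees $T_j$ with vertex set $X$ and probabilities $\pi_j$ such that $d_{T_j}\ge d$ and $\sum_j\pi_jd_{T_j}\le C\log n\cdot d$. Join disjoint copies of the $T_j$ into one tree by sufficiently long edges, and put $a=\pi_j$ on $T_j$. The joining edges contribute nothing to \eqref{eq:tree}. Hence $\norm{R\xi}_T=\sum_j\pi_j\norm\xi_{T_j}\le C\log n\,\norm\xi$.
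\end{proof}

\subsection{The discrete metric}

The next example completes the proof of \eqref{eq:main}. It also shows that lines, unlike trees, admit no logarithmic bound in the number of points.

\begin{proposition}
Let $d$ be the discrete metric on $n\ge2$ points, and let $V=M_0(X)$. Then $\Dl(V)\ge(n+1)/3$. If $n=3$, then also $\Dt(V)\ge4/3$.
\end{proposition}

\begin{proof}
Take a linear lift and contract the edges whose ends have the same image. This does not increase the norms, and the remaining weights are at least $1$. Number the vertices along the path. For $0<s<1$, let $J_x(s)$ be the first vertex at which the cumulative function of $R\delta_x$ reaches $s$. By \eqref{eq:tree},
\[
\norm{R\delta_x-R\delta_y}_T\ge\int_0^1|J_x(s)-J_y(s)|\,ds\ .
\]
Since $q(J_x(s))=x$, the $n$ integers $J_x(s)$ are distinct. The mean distance between two of them is then at least $(n+1)/3$, which proves the first claim.

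Now let $n=3$ and take any lift. For an edge $e=\{t,t'\}$ with $t\in S_e$, put $v_e(\xi)=R\xi(S_e)$ and $\eta_e=\delta_{q(t)}-\delta_{q(t')}$. We have $R\xi=\sum_ev_e(\xi)(\delta_t-\delta_{t'})$, and so $\xi=\sum_ev_e(\xi)\eta_e$. Taking traces gives $\sum_ev_e(\eta_e)=2$.

The three vectors $\delta_1-\delta_2$, $\delta_2-\delta_3$, $\delta_3-\delta_1$ add up to zero. If $\eta_e\neq0$, then it is one of them up to sign, and $w_e\ge1$. In that case the sum of $|v_e|$ over the three vectors is at least $2|v_e(\eta_e)|$. By \eqref{eq:tree}, the three lifted norms add up to at least $4$.
\end{proof}

\section{One hidden variable}\label{sec:hidden}

The dissimilarity index of \citet{gini} compares two distributions by expressing both as functions of a hidden random variable. On a line, the quantile functions do this optimally for all pairs at once. Linear lifts transfer this property, with a bounded loss, to any model of finite dimension.

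\begin{corollary}
Let $X$ be a compact metric space. Let $\mathcal M$ be a family of Borel probability measures on $X$ whose differences span a space of dimension at most $k$, where $k\geq1$. There are jointly defined random variables $Y_\mu\sim\mu$, $\mu\in\mathcal M$, such that
\[
\mathbb E\,d(Y_\mu,Y_\nu)\le\frac{k+1}2\,d(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal M\ .
\]
If $k=2$, the constant can be replaced by $4/3$.
\end{corollary}

\begin{proof}
Let $D$ be the constant in question, and first assume that $\mathcal M$ is finite. Let $\pi$ be a Borel map onto a finite subset of $X$ that moves no point by more than $\varepsilon$. The model $\pi_\#\mathcal M$ has dimension at most $k$. By Theorem~\ref{th:upper} or Theorem~\ref{th:plane}, it has a linear lift of distortion at most $D+\varepsilon$.

Let $J_\mu$ be the quantile function of $R\pi_\#\mu$ along the path. Evaluate all the $J_\mu$ at one uniform point of $(0,1)$, and put $Y_\mu=q(J_\mu)$. Then $Y_\mu\sim\pi_\#\mu$, and
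\[
\mathbb E\,d(Y_\mu,Y_\nu)\le\mathbb E\,d_T(J_\mu,J_\nu)=\norm{R\pi_\#(\mu-\nu)}_T\le(D+\varepsilon)\big(d(\mu,\nu)+2\varepsilon\big)\ .
\]
A weak limit point of the joint laws, as $\varepsilon\to0$, has the required properties.

For arbitrary $\mathcal M$, the Radon probability measures on $X^{\mathcal M}$ form a weakly compact set. The requirements define closed subsets of it, and we have just shown that any finitely many of these intersect.
\end{proof}

\begin{example}
The constant $4/3$ is optimal here too. On the unweighted cycle $\mathbb Z/6\mathbb Z$, take $\mu_i=\frac12(\delta_i+\delta_{i+3})$ for $i=0,1,2$. Their mutual K-distances equal $1$. Under any joint coupling the three points are distinct, and the cycle has no triangle, so their three distances add up to at least $4$. Hence, in the worst case, coupling all the mixtures of three measures is no harder than coupling the three measures themselves.
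\end{example}

\section{Conclusion}

A model of dimension $k$ on a finite metric space is statistically equivalent to a model on a line, with K-distances enlarged by a factor arbitrarily close to $(k+1)/2$ at worst. We have determined the optimal worst-case factor exactly for $k\le2$, and within an additive $1/2$ for larger $k$. For trees it is known here within a factor $2$. For joint couplings we have proved optimality only when $k\le2$.

Our lifts may split a point into many copies, and we have given no bound on their number. It remains open whether a bound depending only on $k$ holds without splitting, that is, for a single spanning tree. Theorem~\ref{th:cube} shows that such a bound would be at least linear in $k$.

\end{document}
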